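\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{\bf\large Adaptive Confidence Bands for Time-Varying Auto-Covariance with Gaussian Errors: The Price of Jumps That Do Not Occur}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simultaneous confidence band (SCB) for a time-varying auto-covariance must allow for all the jumps that the trend might have. We study what this costs when most of them do not occur. The errors are Gaussian and locally stationary, with dependence measure $\bigO(j^{-2})$ and auto-covariances whose third derivatives are uniformly bounded. Jumps have arbitrary sizes and spacings. If coverage is required for up to $d\le n^{3/4}$ jumps and the trend has at most $d_0\le d$, the optimal width is
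$$n^{-3/7}+(d^2/n^3)^{1/5}+(dd_0/n^2)^{3/8}$$
up to logarithmic factors. For $d_0\le n^{2/5}$ we find the exact order, logarithms included. For $d=n^\alpha$ with $24/31<\alpha<24/25$, a step function that imitates slowly varying errors forces the larger width $d^{11/12}/n$. For $3/4<\alpha<1$ and $d_0\le\sqrt d$, our upper and lower bounds differ by a factor of at most $n^{0.004}$.\\
\textit{Key words}: Adaptation; Change points; Local stationarity; Lower bounds; Simultaneous confidence bands.
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
y_i=\mu_i+x_i,\qquad i=1,\ldots,n,
\end{equation}
where $\mu$ is an unknown trend and the object of interest is the second order structure of the errors $x_i$. Differencing removes most of the trend without estimating it. For independent errors this approach was developed in \cite{Rice,BL}, among others. Discontinuous trends were allowed in \cite{HNX} for independent errors, in \cite{TM} for $m$-dependent errors, and in \cite{Chan,LRV} for long-run variances.

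Our starting point is the work of Cui, Levine and Zhou \cite{CLZ}. They construct SCBs for the auto-covariance functions of locally stationary errors when the trend has $\bigO(n^\alpha)$ jumps of size $\bigO(n^\beta)$, with $\alpha+2\beta\le2/5$. Their undersmoothing condition makes the width of larger order than $n^{-2/5}(\log n)^{3/5}$, by a factor that may diverge slowly. The number of jumps is unknown in practice, so a user would like coverage under a generous bound $d$, together with a narrow band when the actual number $d_0$ is small. We ask how far these two demands are compatible.

Questions of this form go back to \cite{Low,CaiLow}, where the unknown quantity is smoothness. For independent Gaussian observations with sparse mean shifts, the optimal rate for estimating a constant variance is known \cite{CCNT,KG}, and \cite{CV} used fourth moments to detect shifts when the variance is unknown. Intervals for a location parameter that adapt to the contamination level were studied in \cite{LG}. The closest work is that of Wang, Chai and Gao \cite{WCG}. They consider independent data with known variance, and require coverage when a fixed fraction of the means may be shifted. If the true fraction is $\eps$, the optimal length for the location is $n^{-1/4}+\eps^{1/2}$ up to a logarithm. For unknown variance they check constraints on the characteristic function at multiples of one frequency. The square root phenomenon and that device both reappear below. To our knowledge, the optimal adaptive width has not been determined for a variance or auto-covariance function.

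We determine it for Gaussian errors under the dependence and smoothness conditions of \cite{CLZ}, taken uniformly in the lag. If $d\le n^{3/4}$ and $d_0\le\min(d,n^{2/5})$, the optimal width has exact order
\begin{equation}\label{rate}
r_n(d)=\Big(\frac{\log n}{n}\Big)^{3/7}+\Big(\frac{d^2\log n}{n^3}\Big)^{1/5}.
\end{equation}
The second term is unavoidable even when the trend is zero. Consequently, a band can keep width $\bigO(n^{-2/5}(\log n)^{3/5})$ on trends with $n^{2/5}$ jumps while covering under $d$ jumps of any size if and only if $d=\bigO(n^{1/2}\log n)$. For $d\le n^{3/4}$ we also find the width for every $d_0\le d$, up to logarithms.

With more jumps, the polynomial decay of dependence allowed in \cite{CLZ} begins to matter. We construct a step function that imitates a slowly varying part of the errors. For $d=n^\alpha$ with $24/31<\alpha<24/25$, it forces a polynomially larger width on jump-free data than is needed under geometric decay. A small gap between our bounds remains for $231/299\le\alpha<25/26$.

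Section \ref{sec2} gives the model and defines the optimal width. Section \ref{sec3} states the main results. Section \ref{sec4} constructs the band that gives the upper bounds. All proofs are in the Appendix.

\section{Model formulation}\label{sec2}

Let $t_i=i/n$ and $\cF_i=(\ldots,\zeta_{i-1},\zeta_i)$, where the $\zeta_i$ are i.i.d.\ standard normal vectors in $\mathbb R^2$. The errors in \eqref{model} are
$$x_i=G(t_i,\cF_i),\qquad G(t,\cF_i)=\sum_{j\ge0}a_j(t)^\top\zeta_{i-j}.$$
Their auto-covariance functions are $\gamma_r(t)={\rm Cov}(G(t,\cF_i),G(t,\cF_{i-r}))$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Fix $M>0$, and let $\cG$ be the set of all $G$ that satisfy the following conditions.

\begin{assumption}\label{a1}
$|a_j(t)|\le M(j+1)^{-2}$ for all $j\ge0$ and $t\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a2}
$\sum_{j\ge0}|a_j(t)-a_j(t')|^2\le M^2|t-t'|^2$ for all $t,t'\in[0,1]$.
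\end{assumption}
\begin{assumption}\label{a3}
$\gamma_r\in C^3([0,1])$ and $\|\gamma_r'''\|_\infty\le M^2$ for all $r\ge0$.
\end{assumption}

For Gaussian linear processes, the first two conditions are the physical dependence and stochastic Lipschitz conditions of \cite{CLZ}. The third is their Assumption 3 with a bound that is uniform in the lag.

Let $\cM(d)$ be the set of trends $\mu=\lambda+s$ such that
$$\max_i|\lambda_i-\lambda_{i-1}|\le M/n,\qquad \#\{i:s_i\ne s_{i-1}\}\le d.$$
We call $s$ the step part of $\mu$. This class contains the sampled values of every piecewise $M$-Lipschitz function with $d$ jumps. As in \cite{CLZ}, there is no minimal distance between jumps, and our lower bounds use this freedom.

Fix a lag $k\ge0$ and a level $\delta\in(0,1/4]$. A band $B$ is a family of data-dependent intervals $B(t)$, $t\in[0,1]$. Its width $|B|$ is the supremum of their lengths.

\begin{definition}[Optimal adaptive width]\label{def}
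A band is $d$-honest if
$$\Pr_{\mu,G}\{\gamma_k(t)\in B(t)\text{ for all }t\}\ge1-\delta\quad\text{for all }(\mu,G)\in\cM(d)\times\cG.$$
For $0\le d_0\le d$, let $w_n(d_0,d)$ be the infimum of the numbers $w$ for which some $d$-honest band satisfies $\Pr_{\mu,G}(|B|\le w)\ge1-\delta$ for all $(\mu,G)\in\cM(d_0)\times\cG$.
\end{definition}

Throughout, $d_0$ and $d\ge1$ are integers and $n$ is sufficiently large. Positive constants $c,C$ may depend on $M$, $k$ and other parameters declared to be fixed, but not on $n$, $d$ or $d_0$.

We shall use differences of block sums. Put $K=\max(k,2)+1$. For integers $\ell\ge1$ and $1\le h<K$, define
$$D_{\ell,h}y_i=\ell^{-1/2}\sum_{j=0}^{\ell-1}(y_{i+h\ell+j}-y_{i+j}).$$
Let $\sigma^2_{\ell,h}(t)$ be the variance of this difference for the stationary sequence $G(t,\cF_i)$, $i\in\mathbb Z$. Block lengths in sums over $\ell$ are always powers of two.

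\begin{lemma}\label{l1}
Let $G\in\cG$.

(i) We have $\|\gamma_r\|_\infty\le C(r+1)^{-2}$ and $\|\gamma_r'\|_\infty\le C(r+1)^{-4/3}$. The function $\sigma_{\ell,h}^2$ and its first derivative are bounded by $C$. Its second and third derivatives are bounded by $C\ell$.

(ii) If $k\ge1$, then $\gamma_k=\gamma_0-\sigma^2_{1,k}/2$. If $L$ is a power of two, then
$$\Big\|\gamma_0-\sum_{\ell<L}\frac{\sigma^2_{\ell,1}}{4\ell}-\frac{\sigma^2_{L,2}}{2L}\Big\|_\infty\le\sup_{r>L}\|\gamma_r\|_\infty .$$
\end{lemma}

\section{Main Results}\label{sec3}

\subsection{The optimal width}

Recall $r_n(d)$ from \eqref{rate}.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, for $0\le d_0\le d\le n^{3/4}$,
$$c\Big\{r_n(d)+\frac{(dd_0/n^2)^{3/8}}{(\log n)^{3/4}}\Big\}\le w_n(d_0,d)\le C\Big\{r_n(d)+(dd_0/n^2)^{3/8}\log n\Big\}.$$
The upper bound is attained by one band that does not depend on $d_0$. The lower bound holds for all $d_0\le d\le n$.
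\end{theorem}

For example, take $d=n^{2/3}$ and ignore logarithms. The optimal width is $n^{-1/4}$ if all $d$ jumps may be present, and $n^{-1/3}$ if none is present. It would be $n^{-3/7}$ if we knew that none was present. Partial adaptation is therefore possible, but full adaptation is not.

For $d_0\le n^{2/5}$ the last term in Theorem \ref{t1} is negligible. To see this, put $d_*=n^{3/7}$ and note that
$$(dd_0/n^2)^{3/8}=n^{-3/7}(d/d_*)^{3/8}(d_0/d_*)^{3/8},\qquad (d^2/n^3)^{1/5}=n^{-3/7}(d/d_*)^{2/5}.$$
This gives the following thresholds.

\begin{corollary}\label{c1}
Under Assumptions \ref{a1}--\ref{a3}, let $d\le n$ and $d_0\le\min(d,n^{2/5})$.

(i) If $d\le n^{3/4}$, then $w_n(d_0,d)\asymp r_n(d)$.

(ii) $w_n(d_0,d)=\bigO((\log n/n)^{3/7})$ if and only if $d=\bigO(n^{3/7}(\log n)^{4/7})$.

(iii) $w_n(d_0,d)=\bigO(n^{-2/5}(\log n)^{3/5})$ if and only if $d=\bigO(n^{1/2}\log n)$.
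\end{corollary}

The lower bound in (i) compares the zero trend with bounded trends. Hence these thresholds would be the same if only bounded jumps were allowed, which is the case $\beta=0$ of \cite{CLZ}.

\subsection{The roles of dependence and normality}

Under geometric decay of dependence, one more term describes the whole range of $d$.

\begin{theorem}\label{t2}
Fix $\varrho\in(0,1)$, and replace $\cG$ in Definition \ref{def} by its subclass on which $|a_j(t)|\le M\varrho^j$ for all $j,t$. Then, for all $0\le d_0\le d\le n$,
$$c(\log n)^{-3/4}\le\frac{w_n(d_0,d)}{r_n(d)+(dd_0/n^2)^{3/8}+(d/n)^3}\le C(\log n)^3 .$$
\end{theorem}

This formula fails for the full class $\cG$.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a3}, fix $\alpha\in(3/4,1)$, and let $d=\lfloor n^\alpha\rfloor$ and $d_0\le\sqrt d$. Then
\begin{align*}
w_n(d_0,d)&\ge c\Big\{r_n(d)+\frac{d^{11/12}}n+\Big(\frac dn\Big)^3\Big\},\\
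w_n(d_0,d)&\le Cr_n(d)+C(\log n)^2\Big\{\frac{d^{11/12}}n\Big(\frac{d^{17/12}}n\Big)^{1/113}+\Big(\frac dn\Big)^3\Big\}.
\end{align*}
\end{theorem}

The term $d^{11/12}/n$ dominates the lower bound when $24/31<\alpha<24/25$. In the setting of Theorem \ref{t3}, $r_n(d)$ remains the exact order for $\alpha<231/299\approx0.7726$, and it is too small for $\alpha>24/31\approx0.7742$. For $\alpha\ge25/26$ the order is $(d/n)^3$ up to logarithms. For $231/299\le\alpha<25/26$ we have not determined the order. There the ratio of the two bounds is $\bigO(n^{5/1356}(\log n)^2)=o(n^{0.004})$.

The gain on jump-free data depends on the error distribution being restricted.

\begin{proposition}\label{p1}
Let $k=0$, and replace $\cG$ by the class of independent centered errors $G(t_i,\zeta_i)$, not necessarily Gaussian, with
$$\|G(t,\zeta_0)\|_{\mathcal L^8}\le M,\quad \|G(t,\zeta_0)-G(t',\zeta_0)\|_{\mathcal L^4}\le M|t-t'|,\quad \|\gamma_0'''\|_\infty\le M^2.$$
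Then $w_n(0,d)\ge c(d/n)^{3/4}$ for $1\le d\le n$.
\end{proposition}

Thus, under moment conditions alone, jump-free data can cost as much as $d$ actual jumps cost in Theorem \ref{t1}, up to logarithms.

\section{Construction of the band}\label{sec4}

The second term of \eqref{rate} has a simple explanation. In a window of $N$ points, the jumps affect a fraction $p$ of the first differences, with $p\le d/N$. If they contribute $v$ to the second moment and $p$ is small, they create a fourth cumulant of order at least $v^2/p$. This is visible when it exceeds $\sqrt{\log n/N}$. Smoothness allows $v\asymp(N/n)^3$, and balancing these quantities gives the rate. Since jumps may be large, we use bounded functions in place of moments.

Put $n'=n-K\lceil n^{1/3}\rceil$. Consider all statistics
$$T=\sum_{i\in I}F(D_{\ell,h}y_i),\qquad F(z)\in\{\cos z,\ \cos2z,\ e^{-z^2/2}\},$$
where $I\subset\{1,\ldots,n'\}$ is a nonempty interval, $\ell\le n^{1/3}$ is a power of two, and $1\le h<K$. Let $\cC(y)$ consist of the pairs $(\mu,G)\in\cM(d)\times\cG$ such that, for all these statistics,
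\begin{equation}\label{test}
|T-\EE_{\mu,G}T|<24M\sqrt{\ell|I|\log n}.
\end{equation}
Let $B(t)$ be the smallest closed interval containing $\gamma_k(t)$ for every pair in $\cC(y)$. If $\cC(y)$ is empty, put $B(t)=\{0\}$. Confidence regions defined by inequalities over all intervals were used for regression functions in \cite{DKM}.

This band requires $M$ and $d$, and it is conservative. Its purpose is to show how sharp the lower bounds are. We make no claim that it can be computed efficiently.

\begin{lemma}\label{l2}
For every $(\mu,G)\in\cM(d)\times\cG$, we have $\Pr_{\mu,G}\{(\mu,G)\in\cC(y)\}\ge1-n^{-2}$. In particular, $B$ is $d$-honest.
\end{lemma}

The width is controlled by a deterministic comparison. Let $(\mu,G)$ and $(\mu^*,G^*)$ belong to $\cC(y)$, with step parts $s$ and $s^*$, and put $\Delta_{\ell,h}=\sigma^2_{\ell,h}-\sigma^{*2}_{\ell,h}$. Fix one of the above differences $D=D_{\ell,h}$ and an interval $I\subset\{1,\ldots,n'\}$ of $N\ge32$ integers. Let $p$ and $p^*$ be the proportions of $i\in I$ with $Ds_i\neq0$ and $Ds_i^*\ne0$, respectively. Define
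$$Q=\max_{i\in I}|\Delta_{\ell,h}(t_i)|,\quad \cE=\frac1N\sum_{i\in I}\min\{1,(Ds_i)^2\},\quad \eta=\sqrt{\frac{\ell\log n}N}+p^*.$$

\begin{lemma}\label{l3}
(i) We have $Q\le C\{\ell(N/n)^3+\eta+\cE\}$.

(ii) There is a constant $c_0\in(0,1)$ such that $p\le c_0$ implies
$$Q+\cE\le C\{\ell(N/n)^3+\eta+\sqrt{p\eta}\}.$$
\end{lemma}

\section*{Appendix}

\textbf{Proof of Lemma \ref{l1}}.
Assumption \ref{a1} and $\gamma_r=\sum_ja_{j+r}^\top a_j$ give $\|\gamma_r\|_\infty\le2M^2(r+1)^{-2}$. Taylor's formula on an interval of length $\tau\le1$, and the equivalence of norms on quadratics, give
$$\|g^{(j)}\|_\infty\le C(\tau^{-j}\|g\|_\infty+\tau^{3-j}\|g'''\|_\infty),\qquad j=1,2.$$
With $\tau=(r+1)^{-2/3}$ we obtain $\|\gamma_r'\|_\infty\le C(r+1)^{-4/3}$ and $\|\gamma_r''\|_\infty\le C$. The squared coefficients of $D_{\ell,h}$ sum to 2. Hence $\sigma^2_{\ell,h}=\sum_{|r|<K\ell}c_r\gamma_{|r|}$ with $|c_r|\le2$, and (i) follows.

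Let $V_\ell(t)$ be the variance of the average of $\ell$ consecutive values of $G(t,\cF_i)$. Then $V_1=\gamma_0$, and the parallelogram identity gives $V_\ell-V_{2\ell}=\sigma_{\ell,1}^2/(4\ell)$. Moreover, $V_L-\sigma^2_{L,2}/(2L)$ is the covariance of two block averages whose indices differ by more than $L$. Summing over $\ell$ proves the inequality in (ii). The identity for $\gamma_k$ is immediate. \qed

\medskip
\textbf{Proof of Lemma \ref{l2}}.
By Assumption \ref{a1}, the square root of the covariance matrix of $x$ has operator norm at most $M\sum_j(j+1)^{-2}\le2M$. The operator $D_{\ell,h}$ has norm at most $2\sqrt\ell$, and $|F'|\le2$. Thus $T$ is a Lipschitz function of a standard normal vector, with constant $\Lambda=8M\sqrt{\ell|I|}$. Gaussian concentration \cite[Theorem 5.6]{BLM} gives $\Pr(|T-\EE T|\ge u)\le2\exp\{-u^2/(2\Lambda^2)\}$. Each of the $\bigO(n^2\log n)$ inequalities \eqref{test} therefore fails with probability at most $2n^{-9/2}$. \qed

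\medskip
\textbf{Proof of Lemma \ref{l3}}.
We first record two facts about a quadratic polynomial $P$. A set $S\subset I$ with $|S|\ge N/8$ contains three points at mutual distances at least $N/32$. Lagrange interpolation then gives
\begin{equation}\label{remez}
\max_I|P|\le C\max_S|P|.
\end{equation}
Next, $|P|$ is at most twice its average on at least half of $I$, and $I$ splits into at most three intervals on which $P$ has constant sign. Hence
\begin{equation}\label{poly}
\max_I|P|\le C\max_{I'\subset I}\frac1N\Big|\sum_{i\in I'}P(i)\Big|,
\end{equation}
where $I'$ ranges over subintervals.

Drop the subscripts $\ell,h$, and let $Z$ be standard normal. In $Dy_i$, remove the Lipschitz part of the trend and freeze the time argument of $G$ at $t_i$. By Assumption \ref{a2}, this changes $Dy_i$ by at most $C\ell^{3/2}/n$ in $\mathcal L^2$. Therefore
$$\EE_{\mu,G}F(Dy_i)=\EE F(Ds_i+\sigma(t_i)Z)+\bigO(\ell^{3/2}/n),$$
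and the same holds for the starred pair. Both pairs satisfy \eqref{test}, $|F|\le1$, and $\ell^{3/2}/n\le\eta$. It follows that, for every subinterval $I'$,
\begin{equation}\label{match}
\frac1N\Big|\sum_{i\in I'}\big\{\EE F(Ds_i+\sigma(t_i)Z)-\EE F(\sigma^*(t_i)Z)\big\}\Big|\le C\eta.
\end{equation}

Put $q_i=1-\exp\{\Delta(t_i)/2\}$ and $u_i=1-\cos(Ds_i)\ge0$. Bars will denote averages over $I$. By Lemma \ref{l1}, $\max_I|q_i|\asymp Q\le C$, and $\exp(\Delta/2)$ has third derivative $\bigO(\ell)$. So $q_i$ is within $C\ell(N/n)^3$ of a quadratic on $I$.

Take $F(z)=\cos\omega z$, $\omega=1,2$, in \eqref{match}. The weights $\exp\{\omega^2\sigma^2(t_i)/2\}$ are bounded and have bounded total variation. Inserting them by summation by parts gives
\begin{equation}\label{cos}
\frac1N\Big|\sum_{i\in I'}\big\{\cos(\omega Ds_i)-(1-q_i)^{\omega^2}\big\}\Big|\le C\eta.
\end{equation}
For $\omega=1$ the summand is $q_i-u_i$. By \eqref{poly},
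\begin{equation}\label{first}
Q\le C\{\ell(N/n)^3+\eta+\bar u\}.
\end{equation}
Since $\bar u\le2\cE$, this proves (i).

For $\omega=2$ the summand in \eqref{cos} is
$$2u_i^2+4(q_i-u_i)-6q_i^2+4q_i^3-q_i^4.$$
The linear term is controlled by the case $\omega=1$, so $\overline{u^2}\le C(Q^2+\eta)$. At most a proportion $p$ of the $u_i$ are nonzero. The Cauchy--Schwarz inequality thus gives $\bar u\le C\sqrt p\,(Q+\sqrt\eta)$. Insert this in \eqref{first}. If $c_0$ is small, the multiple of $Q$ on the right can be absorbed, which proves the bound on $Q$ in (ii).

Finally, for $F(z)=e^{-z^2/2}$ we have
$$\EE F(a+\sigma Z)=(1+\sigma^2)^{-1/2}\exp\{-a^2/(2+2\sigma^2)\}.$$
Hence $\EE F(\sigma Z)-\EE F(a+\sigma Z)\ge c\min(1,a^2)$, while $|\EE F(\sigma Z)-\EE F(\sigma^*Z)|\le CQ$ on $I$. Now \eqref{match} gives $\cE\le C(Q+\eta)$. \qed

\medskip
\textbf{Proof of the upper bounds in Theorems \ref{t1} and \ref{t2}}.
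Let $(\mu^*,G^*)$ be the true pair, with a step part that has at most $d_0$ jumps. By Lemma \ref{l2}, we may assume that it lies in $\cC(y)$. It suffices to bound $\|\gamma_k-\gamma_k^*\|_\infty$ for every other pair in $\cC(y)$. Put
$$E_{\ell,h}=\ell^{-1}\max_{i\le n'}|\Delta_{\ell,h}(t_i)|,\qquad E_{1,0}=0.$$
Every $t$ is within $Cn^{-2/3}$ of some $t_i$ with $i\le n'$. For a power of two $L\le n^{1/3}$, Lemma \ref{l1} gives
\begin{equation}\label{sum}
\|\gamma_k-\gamma_k^*\|_\infty\le E_{1,k}+\sum_{\ell<L}E_{\ell,1}+E_{L,2}+CL^{-2}+Cn^{-2/3}.
\end{equation}

Apply Lemma \ref{l3} to intervals of length $N=\lceil nb\rceil$, where $K\ell d/(c_0n)\le b\le1/2$ and $nb\ge32$. One jump affects at most $K\ell$ differences. Hence $p\le K\ell d/N\le c_0$ and $p^*\le K\ell d_0/N$. Using $d_0\le d$, we obtain
$$E_{\ell,h}\le C\Big\{b^3+\Big(\frac{\log n}{\ell nb}\Big)^{1/2}+\Big(\frac{d^2\log n}{\ell(nb)^3}\Big)^{1/4}+\frac{\sqrt{dd_0}}{nb}\Big\}.$$
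Choose $b$ to be the largest of
$$\Big(\frac{\log n}{\ell n}\Big)^{1/7},\quad\Big(\frac{d^2\log n}{\ell n^3}\Big)^{1/15},\quad\Big(\frac{dd_0}{n^2}\Big)^{1/8},\quad\frac{K\ell d}{c_0n}.$$
Then $E_{\ell,h}\le Cb^3$. This is also true when $b>1/2$, because $E_{\ell,h}\le C$. Therefore
\begin{equation}\label{direct}
E_{\ell,h}\le C\{\ell^{-1/5}r_n(d)+(dd_0/n^2)^{3/8}+(\ell d/n)^3\}.
\end{equation}

Take $L\asymp\min\{(n/d)^{3/5},n^{1/3}\}$ in \eqref{sum}. The result is
$$\|\gamma_k-\gamma_k^*\|_\infty\le C\{r_n(d)+(dd_0/n^2)^{3/8}\log n+(d/n)^{6/5}\}.$$
For $d\le n^{3/4}$ we have $(d/n)^{6/5}\le(d^2/n^3)^{1/5}$, which proves the upper bound of Theorem \ref{t1}.

For Theorem \ref{t2}, define $\cC(y)$ using the smaller class. By Lemma \ref{l1}(ii), the term $CL^{-2}$ in \eqref{sum} becomes $C\varrho^L$. Choose $L\asymp\log n$ with $\varrho^L\le1/n$ and apply \eqref{direct}. \qed

\medskip
\textbf{Proof of the upper bound in Theorem \ref{t3}}.
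At large block lengths every difference may contain a jump, so Lemma \ref{l3}(ii) is unavailable. We shall bound $\cE$ at a smaller block length and transfer the bound. Put
$$b=(d^{35}/n^{38})^{1/113}+2Kd/(c_0n).$$
Then $n^{-1/9}\le b\to0$, and $b^3$ has the order of the expression in braces in the upper bound. Let $\ell$ and $L$ be the largest powers of two not exceeding $c_0nb/(2Kd)$ and $b^{-3/2}$, respectively. Since $3/4<\alpha<1$, we have $L/\ell\asymp b^{-5/2}d/n\to\infty$. Put
$$J=\lceil(L/\ell)^{2/3}\rceil,\qquad N_1=\lceil nb/J\rceil,\qquad\eta_1=(J\log n/d)^{1/2}.$$
Then $J\le L\le n^{1/6}$, $N_1\ge3L$ and $d_0/d\le\eta_1\le1$.

We have $(dd_0/n^2)^{3/8}\le d^{11/12}/n\le b^3$, since $d_0\le\sqrt d$ and $\alpha>12/17$. For powers of two $m\le\ell$, \eqref{direct} therefore gives $E_{m,h}\le C\{m^{-1/5}r_n(d)+b^3\}$.

Now fix a power of two $m\in(\ell,L]$ and $h\in\{1,2\}$, and put $R=m/\ell$. Telescoping the block sums gives
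$$D_{m,h}s_i=R^{-1/2}\sum_{j=0}^{R-1}\sum_{j'=0}^{hR-1}D_{\ell,1}s_{i+(j+j')\ell}.$$
The right side has at most $3R$ distinct terms, each with coefficient at most $\sqrt R$. Consequently,
\begin{equation}\label{transfer}
\min\{1,(D_{m,h}s_i)^2\}\le3R^2\sum_{j=0}^{3R-1}\min\{1,(D_{\ell,1}s_{i+j\ell})^2\}.
\end{equation}
This is trivial if a minimum on the right equals 1, and follows from Cauchy--Schwarz otherwise.

Take any interval $I\subset\{1,\ldots,n'\}$ of length $2JN_1\asymp nb$, and cut it into $J$ pieces of length $2N_1$. Call a piece good if the proportions of its indices with
$$D_{\ell,1}s_i\ne0,\qquad D_{\ell,1}s_i^*\ne0,\qquad D_{m,h}s_i^*\ne0$$
are at most $4K\ell d/|I|$, $4K\ell d_0/|I|$ and $4Kmd_0/|I|$, respectively. By Markov's inequality, at least a quarter of the pieces are good.

The first threshold is at most $c_0$. On a good piece, Lemma \ref{l3}(ii) for $D_{\ell,1}$ gives $\cE\le C(\ell b^3J^{-3}+\sqrt{\eta_1})$. By \eqref{transfer} and $N_1\ge3m$, the value of $\cE$ for $D_{m,h}$ on the first half of that piece is at most $CR^3$ times this bound. The corresponding value of $\eta$ is at most $CR\eta_1$. On that half, Lemma \ref{l3}(i) gives
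$$|\Delta_{m,h}(t_i)|\le C\{mb^3+R^3(\ell b^3J^{-3}+\sqrt{\eta_1})\}.$$
These halves contain at least one eighth of $I$, and $\Delta_{m,h}$ is within $Cmb^3$ of a quadratic on $I$. By \eqref{remez}, the bound extends to all of $I$. Hence
$$E_{m,h}\le C\{b^3+(L/\ell)^2J^{-3}b^3+L^2\ell^{-3}\sqrt{\eta_1}\}\le Cb^3(\log n)^{1/4},$$
where we used
$$L^2\ell^{-3}(J/d)^{1/4}\asymp b^3\big(b^{-113}d^{35}n^{-38}\big)^{1/12}\le b^3.$$
Summing over the $\bigO(\log n)$ block lengths in \eqref{sum} completes the proof. \qed

\medskip
The lower bounds require three preliminary lemmas. The first is the usual reduction to testing; compare \cite{Low}.

\begin{lemma}\label{l4}
Let $P_0$ be the law of $y$ with errors $G^0\in\cG$ and a random trend. Let $P_1$ be its law under a random pair $(\mu,G)$, where $G$ takes finitely many values in $\cG$, all satisfying $\|\gamma_k-\gamma_k^0\|_\infty\ge w$. The random parameters are independent of the innovations. If
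$$P_0\{\mu\notin\cM(d_0)\}+P_1\{\mu\notin\cM(d)\}+{\rm TV}(P_0,P_1)<1/4,$$
then $w_n(d_0,d)\ge w$.
\end{lemma}
\begin{proof}
Suppose that a $d$-honest band achieves a smaller width. Let $\Omega$ be the event that it contains at least one of the alternative curves. Then $P_1(\Omega)\ge1-\delta-P_1\{\mu\notin\cM(d)\}$. If the band contains $\gamma_k^0$ and has width less than $w$, then $\Omega$ fails. So $P_0(\Omega)\le2\delta+P_0\{\mu\notin\cM(d_0)\}$. Since $1-3\delta\ge1/4$, this is a contradiction.
\end{proof}

Let $Z$ be a standard normal vector, independent of a random vector $X$. The density of $X+Z$ relative to the law of $Z$ is $f_X=\EE e_X$, where $e_x(z)=\exp(x^\top z-|x|^2/2)$. If $X$ is centered, Jensen's inequality gives $f_X\ge\exp(-\EE|X|^2/2)$. Also, $\EE e_x(Z)e_{x'}(Z)=\exp(x^\top x')$. For a finite signed measure $\nu$ such that $\exp(|x||x'|)$ is $|\nu|\otimes|\nu|$-integrable, it follows that
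\begin{equation}\label{hermite}
\EE\Big(\int e_x(Z)\,\dee\nu(x)\Big)^2=\sum_{j\ge0}\frac1{j!}\Big|\int x^{\otimes j}\,\dee\nu(x)\Big|^2.
\end{equation}
Write $H^2=\int(\sqrt{\dee P}-\sqrt{\dee P'})^2$ for the squared Hellinger distance.

\begin{lemma}\label{l5}
If centered vectors $X$ and $X'$ have the same moments up to order three, then $H^2(X+Z,X'+Z)\le Cm_8$, where $m_j=\EE|X|^j+\EE|X'|^j$. The constant does not depend on the dimension.
\end{lemma}
\begin{proof}
We may assume that $m_8\le1$, so $f_{X'}\ge e^{-1/2}$. Write $f_X-f_{X'}=g_1+g_2$, where $g_1$ comes from the restrictions of the two laws to the unit ball. Every moment tensor of the difference of these restrictions has norm at most $m_4$. For orders at least four this is immediate. For lower orders it follows from the equality of the full moments. Hence $\EE g_1(Z)^2\le em_4^2\le2em_8$ by \eqref{hermite}, and $\EE|g_2(Z)|\le m_8$ by Markov's inequality. Finally,
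$$(\sqrt{f_X}-\sqrt{f_{X'}})^2\le\min\Big\{|g_1+g_2|,\frac{(g_1+g_2)^2}{f_{X'}}\Big\}\le2|g_2|+\frac{4g_1^2}{f_{X'}}.$$
Integration gives the result.
\end{proof}

\begin{lemma}\label{l6}
For $u\in\mathbb R$ and $\ell\ge1$ there is a law, measurable in $u$, under which $\EE\xi=\EE\xi^3=0$, $\EE\xi^2=1$, $|\xi|\le\sqrt\ell$, and $\Pr(\xi\ne-u)\le400(u^2+1/\ell)$.
\end{lemma}
\begin{proof}
Put $\tau=(u^2+1/\ell)^{-1/2}/10$. If $\tau<2$, take a symmetric random sign. Otherwise $|u|\le1/20$. Put
$$q=\frac{1+u^2}{10\tau^2},\quad A=\frac u{2\tau},\quad A'=\frac{3u+u^3}{2\tau^3},\quad q_1=\frac{4A-A'}3,\quad q_2=\frac{A'-A}6.$$
Then $|A'|\le|A|$, $|q_j|\le|u|/\tau\le q$ and $4q\le\tau^{-2}\le1$. Let $\xi+u$ equal $\pm j\tau$ with probability $q\pm q_j$ for $j=1,2$, and zero otherwise. Its first three moments are $u$, $1+u^2$ and $3u+u^3$, which gives the required moments of $\xi$. Also $|\xi|\le2\tau+|u|\le\sqrt\ell$.
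\end{proof}

In the constructions below it suffices to verify the assumptions with some constant in place of $M$, since multiplying the data by a small constant then gives the prescribed $M$. A bump of radius $b$ centered at $t_0$ is the $C^3$ function $\{1-(t-t_0)^2/b^2\}_+^4$. All bumps are supported in $[1/4,3/4]$.

\medskip
\textbf{Proof of the lower bounds in Theorems \ref{t1} and \ref{t2}}.
We prove, for both error classes and all $d_0\le d\le n$, that
\begin{equation}\label{lower}
w_n(d_0,d)\ge c\{r_n(d)+(\log n)^{-3/4}(dd_0/n^2)^{3/8}+(d/n)^3\}.
\end{equation}

Let $\psi$ be a sum of disjoint bumps of radius $b\ge(k+1)/n$. Put $v=b^3$, $v_i=v\psi(t_i)$ and $a=(1+v\psi)^{1/2}$. The first three derivatives of $a$ are bounded. Under $P_0$ the errors are $a(t_i)z_i$, with $z_i$ i.i.d.\ standard normal. Under $P_1$ one bump is removed from $\psi$, which changes $\gamma_0$ by $v$ at its center.

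For $k\ge1$, replace the data by $y_i+y_{i-k}$, with $y_i=z_i$ for $i\le0$. This cannot increase the total variation distance. The errors now have $G(t,\cF_i)=a(t)z_i+a(t-k/n)z_{i-k}$ and $\gamma_k(t)=a(t)a(t-k/n)$. Removing a bump changes $\gamma_k$ by at least $v/3$. In either case the errors belong to both classes after scaling.

A bump contains at most $3nb$ design points, and each nonzero entry of the original trend produces at most four jumps. If the trend is supported on one bump and each entry is nonzero with probability at most $\eps$, the expected number of jumps is at most $12nb\eps$. We apply Lemma \ref{l4} in four ways.

\textit{Step 1: the term $(d/n)^3$.} We may assume that $d\ge12(k+1)$, as this term is otherwise covered by Step 2. Use one bump with $b=d/(12n)$. Let $\mu=0$ under $P_0$, and let the $\mu_i\sim N(0,v_i)$ be independent under $P_1$. Then $P_0=P_1$ and there are at most $d$ jumps.

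\textit{Step 2: the first term of $r_n(d)$.} Use $S=\lfloor1/(4b)\rfloor$ bumps and $\mu=0$. Under $P_1$ remove a uniformly chosen bump. The $S$ likelihood ratios are independent under $P_0$ and have mean one. If the $\chi^2$ divergence of each altered coordinate is at most $\chi_1^2$, then
\begin{equation}\label{chi}
\chi^2(P_1\|P_0)\le S^{-1}\exp(3nb\chi_1^2).
\end{equation}
For $X'\sim N(0,v_i)$ we have $(\EE X'^j)^2\le j!\,v^j$. Thus \eqref{hermite} and $f_{X'}\ge e^{-v/2}$ give $\chi_1^2\le Cv^2$. If $nb^7=c\log n$ with $c$ small, the right side of \eqref{chi} tends to zero. This gives $v\asymp(\log n/n)^{3/7}$.

\textit{Step 3: the second term of $r_n(d)$.} We may assume that $d\ge n^{3/7}(\log n)^{4/7}$. For a small constant $c$, put
$$b^{15}=c\,d^2\log n/n^3,\qquad \eps=d/(100nb).$$
Then $v\le\eps$ and $b\le n^{-1/16}$. If $\eps>1$, Step 1 already gives the required bound; this case does not arise for $d\le n^{3/4}$.

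Otherwise proceed as in Step 2, but put a trend on the removed bump. Independently, let $\mu_i=\pm\sqrt{v_i/\eps}$ with probability $\eps/2$ each, and $\mu_i=0$ otherwise. Then $|\mu_i|\le1$, its first three moments are those of $N(0,v_i)$, and $|\EE\mu_i^j|\le v^2/\eps$ for $j\ge4$. By \eqref{hermite}, $\chi_1^2\le Cv^4/\eps^2$. Hence $nb\chi_1^2\le Cn^3b^{15}/d^2=Cc\log n$, and the right side of \eqref{chi} tends to zero. The probability of more than $d$ jumps is at most $0.12$. Lemma \ref{l4} applies.

\textit{Step 4: the term involving $d_0$.} We match characteristic functions on an interval, following the method of \cite{CJ,CCNT}. Let $d_0\ge1$, $T=4\sqrt{\log n}$ and $\tau=(d_0/d)^{1/4}/T$. Fix an even smooth function $\phi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$g(\omega)=\{\omega^2/2-\tau^{-2}(1-\cos\tau\omega)\}\phi(\omega/T).$$
Then $g(0)=0$, $|g|\le C\tau^2T^4$ and $|g''|\le C\tau^2T^2$. By Fourier inversion, there is an even function $f$ with integral zero such that
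$$g(\omega)=\int(1-\cos\omega x)f(x)\,\dee x,\qquad|f(x)|\le C\tau^2T^4\min\{T,(Tx^2)^{-1}\}.$$
Let $\nu_0$ have density $\max(-f,0)$. Let $\nu_1$ have density $\max(f,0)$ and, in addition, atoms of mass $1/(2\tau^2)$ at $\pm\tau$. Their total masses are at most $CT^2\sqrt{d_0/d}$ and $CT^2\sqrt{d/d_0}$, respectively, and
\begin{equation}\label{levy}
\int(1-\cos\omega x)\,\dee(\nu_1-\nu_0)(x)=\omega^2/2,\qquad|\omega|\le T.
\end{equation}

Use one bump with $nb^4T^2=c\sqrt{dd_0}$. Under $P_j$, let the $\mu_i$ be independent compound Poisson variables with L\'evy measures $v_i\nu_j$. For small $c$, the expected numbers of jumps are at most $d_0/10$ under $P_0$ and $d/10$ under $P_1$.

By \eqref{levy}, the two characteristic functions of $y_i$ agree on $[-T,T]$. Both lie between 0 and $e^{-\omega^2/2}$, so the densities differ by at most $e^{-T^2/2}=n^{-8}$ everywhere. Moreover,
$$\EE|y_i|^{1/2}\le C+v\int|x|^{1/2}\,\dee\nu_j(x)\le Cn,$$
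and hence $\Pr(|y_i|>n^6)\le Cn^{-2}$. The total variation distance is thus $\bigO(n^{-2})$ for each coordinate and $\bigO(n^{-1})$ in all. Lemma \ref{l4} applies with $v\asymp(\log n)^{-3/4}(dd_0/n^2)^{3/8}$. This proves \eqref{lower}. \qed

\medskip
\textbf{Proof of the lower bound in Theorem \ref{t3}}.
Put $b^3=d^{11/12}/n$. By \eqref{lower}, it remains to prove $w_n(0,d)\ge cb^3$ when $nb\ge d$. For a large constant $C_1$ and a small constant $c_1$, put
$$L=\lfloor b^{-3/2}\rfloor,\quad\ell=\lceil C_1nb/d\rceil,\quad\theta=c_1d^{-1/4},\quad\kappa=\frac{\sqrt\theta}\ell,\quad v=\frac{\theta L^2}{\ell^3}.$$
Since $b^9=d^{11/4}/n^3$, we have $v\asymp b^3$ and $v\le b^3\le L^{-2}$. Since $\alpha>3/4$, we also have $\ell\le L=o(d)$. Let $\psi$ be one bump of radius $b$ centered at $1/2$, and write $\psi_i=\psi(t_i)$.

\textit{Step 1: the errors.} Let $U$ be a centered stationary Gaussian moving average with coefficients proportional to $\min(j,2L-j)$, $0\le j\le2L$, and with variance $v$. Then $\EE(U_i-U_{i-1})^2\le Cv/L^2$. For now let the $\xi_i$ be i.i.d.\ standard normal and independent of $U$. Define
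\begin{equation}\label{V}
V_i=U_i+\kappa\sum_{j=0}^{\ell-1}(1-j/\ell)\xi_{i-j}.
\end{equation}
The second term has variance at most $\kappa^2\ell\le v$ and nonnegative auto-covariances. Hence the auto-covariances $\rho_j$ of $V$ satisfy $|\rho_j|\le2v$, vanish for $j>2L$, and satisfy $\rho_k\ge v/2$.

Put $g_0(t)=\psi(t)^2\rho_0/2$ and $g_j(t)=\psi(t)\psi(t-j/n)\rho_j$ for $j\ge1$. Write $\zeta_i=(z_i,z_i')$, taken independent of $V$, and define
$$G^0(t,\cF_i)=z_i+\sum_jg_j(t)z_{i-j},\qquad G^1(t,\cF_i)=z_i+\sum_jg_j(t)z'_{i-j}.$$
For $r\le3$, the $r$th derivative of $g_j$ is $\bigO(vb^{-r})$. Assumptions \ref{a1}, \ref{a2} and \ref{a3} follow, respectively, from
$$v\le L^{-2},\qquad Lv^2b^{-2}\le1,\qquad(v+Lv^2)b^{-3}\le2.$$
Furthermore, $\gamma_k^0(1/2)-\gamma_k^1(1/2)=\psi(1/2-k/n)\rho_k\ge v/3$.

Let $A$ be the lower triangular matrix with $A_{i,i-j}=g_j(t_i)$. The two error vectors are $x^0=z+Az$ and $x^1=z+Az'$. Their covariance matrices differ by $A+A^\top$, which is the covariance matrix of $(\psi_iV_i)$. Therefore
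\begin{equation}\label{law}
x^0\overset{\mathcal D}{=}x^1+(\psi_iV_i)_{i\le n}.
\end{equation}
Let $P_0$ be the law of $x^0$, with zero trend.

\textit{Step 2: the trend.} We change the law of the $\xi_i$ so that $\mu_i=\psi_iV_i$ rarely moves. Matching conditional moments in this way is familiar from Markov chain approximations of diffusions \cite{KD}. If $\psi_i>0$, then \eqref{V} gives $\mu_i-\mu_{i-1}=\psi_i\kappa(\xi_i+u_i)$, where
$$u_i=\frac{U_i-U_{i-1}}\kappa-\frac1\ell\sum_{j=1}^\ell\xi_{i-j}+\frac{\psi_i-\psi_{i-1}}{\psi_i}\,\frac{V_{i-1}}\kappa.$$
First draw the whole sequence $U$. Then draw the $\xi_i$ in increasing order, from the law of Lemma \ref{l6} with $u=u_i$. Use symmetric random signs where $\psi_i=0$. Let $P_1$ be the law of $\mu+x^1$.

The new $\xi_i$ are uncorrelated and have variance one, so $\EE V_i^2\le4v$. Note that $v/\kappa^2=L^2/\ell$. At points of the support at least $L/n$ from its ends, $|\psi_i-\psi_{i-1}|\le C\psi_i/L$. Each of the three terms of $u_i$ then has second moment at most $C/\ell$, with $C$ independent of $c_1$ and $C_1$. By Lemma \ref{l6}, the expected number of jumps of $\mu$ is at most
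$$Cnb/\ell+2L+4\le d/10,$$
provided $C_1$ is large.

\textit{Step 3: the distance.} Cut the integers into consecutive blocks $I_r$ of length $\ell$. Let $X_r$ be the contribution of $(\xi_j)_{j\in I_r}$ to the vector $(\psi_iV_i)$ in \eqref{V}. It is supported on $I_r\cup I_{r+1}$, and at most $Cd$ of these vectors can be nonzero.

Write $z$ as the sum of two independent Gaussian white noises of variance $1/2$. Use the first for odd $r$ and the second for even $r$, and let $Z_r$ be its restriction to $I_r\cup I_{r+1}$. The $Z_r$ are independent and sum to $z$. Put $Y_r=X_r+Z_r$. By \eqref{law}, under both hypotheses the data can be represented as
$$y=Az'+(\psi_iU_i)_{i\le n}+\sum_rY_r.$$
Here $z'$ is independent of everything else. Under $P_0$, the $Y_r$ are independent Gaussian vectors, independent of $U$.

Under $P_1$, condition on $U$ and on all $\xi_j$ and $Z_{r'}$ from earlier blocks. Successive conditioning shows that $(\xi_j)_{j\in I_r}$ has the same joint moments up to order three as a standard normal vector. Each coordinate of $X_r$ is a sum of martingale differences $\eps_j$ with $|\eps_j|\le\kappa\sqrt\ell$ and total conditional variance at most $\kappa^2\ell$. Rosenthal's inequality \cite[Theorem 2.12]{HH} gives
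$$\EE\Big(\sum_j\eps_j\Big)^8\le C\Big\{\EE\Big(\sum_j\EE(\eps_j^2\mid\text{past})\Big)^4+\sum_j\EE\eps_j^8\Big\}\le C(\kappa^2\ell)^4.$$
There are at most $2\ell$ coordinates, so $\EE|X_r|^8\le C(\kappa\ell)^8=C\theta^4$. The same bound holds under $P_0$.

These moment statements remain true if we condition only on $U$ and the earlier $Y_{r'}$. After scaling by $\sqrt2$, Lemma \ref{l5} shows that the two conditional laws of $Y_r$ have Hellinger affinity at least $1-C\theta^4$. Integrate out the blocks in reverse order. The joint affinity is at least $(1-C\theta^4)^{Cd}$, and hence
$${\rm TV}(P_0,P_1)^2\le H^2(P_0,P_1)\le Cd\theta^4=Cc_1^4.$$
For small $c_1$, Lemma \ref{l4} gives $w_n(0,d)\ge v/3$. \qed

\medskip
\textbf{Proof of Proposition \ref{p1}}.
Let $F_0$ be the standard logistic distribution function and $f_0$ its density. Since $|f_0'|\le f_0$, we have $f_0(x+u)\le ef_0(x)$ for $|u|\le1$. For $0\le\eps\le1/2$, put
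$$F_\eps(x)=(1-\eps)F_0(x)+\eps\{F_0(x-1)+F_0(x+1)\}/2.$$
Then $|\partial_\eps F_\eps|\le ef_0$ and $\partial_xF_\eps\ge f_0/2$. So every quantile of $F_\eps$ is $2e$-Lipschitz in $\eps$.

Let $\psi$ be one bump of radius $b=(d/n)^{1/4}/4$, and let $\Phi$ be the standard normal distribution function. Under $P_0$, take $\mu=0$ and $G^0(t,\zeta_i)=F^{-1}_{b^3\psi(t)}(\Phi(z_i))$. This is centered, has bounded eighth moment, is Lipschitz in $t$, and has variance $\pi^2/3+b^3\psi(t)$.

Under $P_1$, take i.i.d.\ logistic errors. Independently, let $\mu_i=\pm1$ with probability $b^3\psi(t_i)/2$ each, and $\mu_i=0$ otherwise. Then $P_0=P_1$, and the expected number of jumps is at most $6nb^4<d/10$. The proof of Lemma \ref{l4} does not use normality, so it gives $w_n(0,d)\ge cb^3$. \qed

\end{document}
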